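# Adaptive Sampling and the Limits of Tolerant Mixture Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

Tolerant mixture testing asks for the $\ell_1$ distance from a distribution over $k$ symbols to the closest mixture of $d$ unknown distributions. For fixed $d$ and $\varepsilon$ and large $k$, Hao and Li (2020) estimate this distance to within $\varepsilon$ from $\mathcal O(kd^{9/2}/(\varepsilon^3\sqrt{\log k}))$ samples in total. We study how far this can be improved, even by an algorithm that chooses the source of each sample adaptively.

Our first result is that, for all $k\ge2$, $d\ge1$ and $\varepsilon\le1/3000$, every such algorithm needs
$$\Omega\Big(\frac1{\varepsilon^2}\Big(\frac{k}{\log(2+k/d)}+d\Big)\Big)$$
samples, even if the target is known to be uniform. Our second result is an adaptive algorithm that attains this bound with $\varepsilon^2k/d$ in place of $k/d$. It also handles every convex, Lipschitz and additive divergence. The two bounds agree up to an absolute constant unless $\varepsilon^3k<d<k$, and up to a factor $\mathcal O(\log(1/\varepsilon))$ in that window. At any fixed small accuracy, the total sample complexity is therefore $\Theta(k/\log(2+k/d)+d)$ for all $k$ and $d$.

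**Keywords:** Property Estimation; Mixture Testing; Adaptive Sampling; Minimax Lower Bounds

## 1. Introduction

Given a target population and several data sources, one often wants to know how well a blend of the sources can imitate the target. Aliakbarpour et al. (2019) studied the test for an exact blend of two sources. Hao and Li (2020) formulated the tolerant problem, in which one estimates the distance to the best blend of any number of sources. They showed that a number of samples sublinear in the alphabet size $k$ suffices.

Their algorithm applies a multi-distribution property estimator at every point of a grid of mixture weights. With $d$ sources, it draws $\mathcal O(kd^{7/2}/(\varepsilon^3\sqrt{\log k}))$ samples from each. With one source, $k/(\varepsilon^2\log k)$ is the right order when $\varepsilon$ is not too small (Valiant and Valiant, 2011; Jiao et al., 2018). This leaves two questions. What does each additional source cost? And how many sources can there be before the sublinear saving is lost?

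We answer both for the total number of samples, when the algorithm may choose which source to sample next. At a fixed small accuracy, the answer is
$$\Theta\Big(\frac{k}{\log(2+k/d)}+d\Big).$$
Thus the distance to the convex hull of $k^{0.99}$ unknown distributions costs only a constant factor more than the distance to one, although the average source is then sampled fewer than $k^{0.01}$ times. As $d$ approaches $k$, the saving shrinks. It is of order $\log\log k$ at $d=k/\log k$, and $o(k)$ samples suffice exactly when $d=o(k)$. Adaptivity is essential: with sample sizes fixed in advance, $\Omega(dk/\log k)$ samples are needed.

**Paper outline** Section 2 describes the problems and Section 3 states the results. Section 4 explains the proofs and gives the estimator. Section 5 discusses earlier work and the tools we borrow. The proofs are in the appendices, which Appendix A outlines.

## 2. Mixture Problems

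**Notation** Let $\Delta_k$ be the set of distributions over $[k]:=\{1,\dots,k\}$, and let $u_k$ be the uniform one. An *instance* consists of a *target* $p\in\Delta_k$ and *components* $q_1,\dots,q_d\in\Delta_k$. Hao and Li include the target in their count, so their $d$ is our $d+1$. For $\alpha\in\Delta_d$, write $q_\alpha:=\sum_i\alpha_iq_i$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

### Tolerant mixture testing

The quantity to be estimated is
$$M:=\min_{\alpha\in\Delta_d}\|p-q_\alpha\|_1 .$$
The target need not be close to any mixture.

### Other divergences

For a known additive property $f(p,q)=\sum_jf_j(p(j),q(j))$, define
$$M_f:=\min_{\alpha\in\Delta_d}f(p,q_\alpha).$$
Besides $|x-y|$, our upper bound covers $f_j(x,y)=|x-y|^r/r$ for $r\ge1$, $(x-y)^2/(3(x+y))$, and $-\min\{x,y\}$. Up to scaling, these give three further examples of Hao and Li: the $\ell_r$ distance, the triangular discrimination, and the two-distribution intersection kernel.

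## 3. Main Results

**Definitions** An *adaptive algorithm with $N$ samples* makes at most $N$ draws. Before each draw it selects one of $p,q_1,\dots,q_d$, using its earlier observations and its own randomness. It *$\varepsilon$-estimates* $M_f$ if, on every instance, its output is within $\varepsilon$ of $M_f$ with probability at least $9/10$. It *$\varepsilon$-fits* $f$ if, on every instance and with the same probability, it outputs $\hat\alpha\in\Delta_d$ with $f(p,q_{\hat\alpha})\le M_f+\varepsilon$.

**Assumptions** For the upper bound, each $f_j:[0,1]^2\to\mathbb R$ satisfies two conditions.

1. **[Lipschitzness]** It is 1-Lipschitz in each argument.
2. **[Convexity]** It is jointly convex.

After subtracting known constants, we may take $f_j(0,0)=0$.

**Theorems and corollaries** We begin with the lower bound.

**Theorem 1** *Let $k\ge2$, $d\ge1$ and $0<\varepsilon\le1/3000$. If an adaptive algorithm with $N$ samples $\varepsilon$-estimates $M$, then*
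$$N\ge\frac{c}{\varepsilon^2}\Big(\frac{k}{\log(2+k/d)}+d\Big).$$
*This holds even under the promise that $p=u_k$. For $d\ge200$, the same bound holds for $\varepsilon$-fitting the $\ell_1$ distance.*

The next theorem shows that little more can be proved.

**Theorem 2** *Let $k\ge2$, $d\ge1$ and $0<\varepsilon\le1$, and let $f$ satisfy the two assumptions. There is an adaptive algorithm that $\varepsilon$-estimates $M_f$ and $\varepsilon$-fits $f$ with at most*
$$\frac{C}{\varepsilon^2}\Big(\frac{k}{\log(2+\varepsilon^2k/d)}+d\Big)$$
*samples.*

Let $N^*(k,d,\varepsilon)$ be the least number of samples with which an adaptive algorithm can $\varepsilon$-estimate $M$.

**Corollary 1** *Let $k\ge2$ and $\varepsilon\le1/3000$. If $d\le\varepsilon^3k$ or $d\ge k$, then, up to absolute constants,*
$$N^*(k,d,\varepsilon)\asymp\frac1{\varepsilon^2}\Big(\frac{k}{\log(2+k/d)}+d\Big).$$
*For all other $d$, this holds up to a factor $\mathcal O(\log(1/\varepsilon))$.*

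We do not know the exact order in the remaining window as $\varepsilon\to0$. The last statement concerns sample sizes fixed in advance, as in Corollary 3 of Hao and Li.

**Corollary 2** *Let $k\ge3$ and $\varepsilon\le1/3000$. An algorithm that $\varepsilon$-estimates $M$ with predetermined sample sizes needs $\Omega(k/(\varepsilon^2\log k))$ samples from every component. If $d\le\varepsilon^2k^{0.99}$, then $\mathcal O(k/(\varepsilon^2\log k))$ samples from each distribution suffice.*

In this range, the factor $d^{7/2}$ in their bound can be removed entirely. Adaptivity then saves a further factor of order $d$ in the total, and no more.

## 4. Techniques and the Estimator

**The lower bound** Consider constant accuracy. We give all components a common random perturbation, whose direction at symbol $j$ is a hidden sign $\sigma_j$. By moment matching, $k/L$ samples reveal only a $2^{-L}$ fraction of the information in these signs. Each component also has its own random sign vector. In the planted case, one of these vectors equals $\sigma$, and that component partly cancels the common perturbation.

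Every component's own signs look uniformly random, so the algorithm must detect a correlation between two sign vectors. The relevant $\chi^2$ divergence factorizes, and shows that the planted component must be sampled about $2^L$ times. Since its identity is unknown, the total cost is $k/L+d2^L$. This is minimized at $L\asymp\log(2+k/d)$.

**The upper bound** Two obstacles stand between an estimator of $f(p,q)$ and an estimator of $M_f$ with the same cost. First, we cannot afford fresh samples for each candidate $\alpha$. We therefore keep one growing pool of samples, and let a bandit algorithm decide which component to add to it. The loss of a component is the amount by which one more of its samples would raise a bias-corrected estimate.

Second, bias correction relies on cancellation between large terms, and hence on the counts being exactly Poisson. Adaptive sampling destroys that property. Our remedy is to let the bandit see the counts of only one symbol per round. That symbol is then marked *exposed* and is handled from then on by a convex plug-in estimate. Given everything the bandit has seen, the counts of all other symbols are still independent Poisson variables. The exposed symbols are few enough that their plug-in bias is harmless.

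**Two smoothings** Let $K_j$ be the closed convex hull of the vectors $\kappa=(\kappa_0,\kappa_1,\kappa_2)$ for which $\kappa_0+\kappa_1x+\kappa_2y$ supports $f_j$ at an interior point of $[0,1]^2$. Then $K_j\subseteq[-4,0]\times[-1,1]^2$. For $s,x,y\ge0$, put
$$F_j(s,x,y):=\max_{\kappa\in K_j}\,(\kappa_0s+\kappa_1x+\kappa_2y).$$
This function is convex, positively homogeneous, and 1-Lipschitz in $x$ and in $y$. It satisfies $F_j(s,sx,sy)=sf_j(x,y)$ for $x,y\in[0,1]$.

For exposed symbols and an accuracy parameter $\eta\in(0,1]$, we use
$$H_j(s,x,y):=\max_{\kappa\in K_j}\Big(\kappa_0s+\kappa_1x+\kappa_2y-\frac{\kappa_1^2+\kappa_2^2}{2\eta}\Big).$$

For unexposed symbols, fix a nonzero, real, even Schwartz function $\varphi$ whose Fourier transform is supported in $[-\frac12,\frac12]$. Let $w$ be the probability density proportional to $\int_z^\infty t\varphi(t)^2dt$. It is even, Schwartz, and nonincreasing on $[0,\infty)$. Since $w'(z)$ is a multiple of $z\varphi(z)^2$, the transform $\hat w$ is supported in $[-1,1]$.

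For an *amplification factor* $a\ge1$, set $w_a(z):=\sqrt a\,w(\sqrt az)$. Define the real even function $v$ by $\hat v(\omega)=\hat w_a(\omega)e^{\omega^2/4}$, and let
$$\Psi_j(s,r,r'):=\iint F_j\big(s,(r+z)^2,(r'+z')^2\big)v(z)v(z')\,dz\,dz'.$$
For integers $X,Y\ge0$, define
$$G_j(s,X,Y):=\mathbb E\,\Psi_j(s,R_X,R'_Y),$$
where $R_X^2$ and $R_Y'^2$ are independent Gamma variables with unit scale and shapes $X+\frac12$ and $Y+\frac12$.

**The estimator** Take $\eta=c\varepsilon$ for a small absolute constant $c$. Choose the number of rounds $T$, the mean batch size $b$ and the initial exposed set $S$ as follows.

- *Few components,* $\eta^2k/d\ge e^4$: set $a=\frac14\log(\eta^2k/d)$, $T=\lceil k/a\rceil$, $b=\eta^{-2}$ and $S=\emptyset$.
- *Many components,* $\eta^2k/d<e^4$: set $T=\lceil(k+d)/\eta^2\rceil$, $b=1$ and $S=[k]$.

Maintain a clock $s$ and counts $X_j,Y_j$, all initially zero. At any moment, $P_j$ denotes $H_j$ if $j\in S$ and $G_j$ otherwise. In round $t=1,\dots,T$:

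1. Obtain $\pi_t\in\Delta_d$ from the bandit algorithm of Lemma 6.
2. Draw an exponential variable $\tau_t$ with mean $b$ and add it to $s$. Add $\mathrm{Poi}(\tau_t)$ samples from $p$ to the counts $X$. Independently, add $\mathrm{Poi}(\tau_t)$ samples from $q_{\pi_t}$ to the counts $Y$.
3. Draw $i_t\sim\pi_t$ and one sample $J=J_t\sim q_{i_t}$, which is not added to the counts. Report $P_J(s,X_J,Y_J+1)-P_J(s,X_J,Y_J)$ to the bandit as the loss of arm $i_t$.
4. Add $J_t$ to $S$.

At the end, output
$$\hat M:=\frac1s\sum_jP_j(s,X_j,Y_j),\qquad \hat\alpha:=\frac1s\sum_t\tau_t\pi_t .$$
A sample from $q_{\pi_t}$ costs one draw from a randomly chosen component. There is no grid over $\Delta_d$. The algorithm makes $T$ bandit updates and $\mathcal O(T+k)$ evaluations of the functions $G_j$ and $H_j$.

## 5. Prior Results and Technique Comparisons

### 5.1. Property Estimation and Testing

The closest earlier results are Corollaries 2 and 3 of Hao and Li (2020), which build on the Bessel smoothing of Hao et al. (2018). We know of no later published improvement for tolerant testing with many unknown components. Aliakbarpour et al. (2019) treat two components and distinguish $M=0$ from $M\ge\varepsilon$, a problem with polynomially smaller sample complexity.

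The case $d=1$ is $\ell_1$-distance estimation, and its rate is not new (Valiant and Valiant, 2011; Jiao et al., 2018). Hao and Orlitsky (2019, 2020) obtain logarithmic savings for general Lipschitz properties of one distribution. A well-concentrated estimator of this kind can be combined with a union bound over mixture weights. By Corollary 2, however, any such method with predetermined sample sizes uses $\Omega(dk/(\varepsilon^2\log k))$ samples.

The one-component lower bound and the usual bandit argument (Auer et al., 2002) together give $\Omega((k/\log k+d)/\varepsilon^2)$. Theorem 1 is larger by a factor of order $\log k/\log\log k$ at $d=k/\log k$. Its one-symbol priors use moment matching as in Cai and Low (2011), Wu and Yang (2016), and Jiao et al. (2018). The change of measure in Lemma 2 is that of Wu and Yang. What we add is the planted correlation between a shared perturbation and a single component.

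### 5.2. Adaptive Sampling

Haghtalab et al. (2022) showed that on-demand sampling and no-regret dynamics can make the cost of $d$ distributions additive. One can view $M$ as the value of a game between tests in $[-1,1]^k$ and components. That approach leads to about $(k+d)/\varepsilon^2$ samples up to logarithms, which is not sublinear in $k$.

Steering a cumulative vector with a potential goes back to Blackwell (1956). Bandit versions appear in Agrawal and Devanur (2014) and Berthet and Perchet (2017). Rezaei et al. (2024) use bandits to choose mixtures under quadratic kernel losses. The exposure rule is what lets us combine such steering with large-alphabet bias correction.

Several tools in our estimator are known:

- The bandit algorithm is due to Audibert and Bubeck (2009).
- Exponential step lengths that make a first-order expansion exact were used by Zhang and Cutkosky (2024).
- The function $H_j$ is the smoothing of Nesterov (2005).
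- The function $G_j$ combines a deconvolution kernel (Stefanski and Carroll, 1990) with the classical representation of a noncentral $\chi^2$ variable as a Poisson mixture.

## References

S. Agrawal and N. R. Devanur. Bandits with concave rewards and convex knapsacks. In *EC*, 2014.

M. Aliakbarpour, R. Kumar, and R. Rubinfeld. Testing mixtures of discrete distributions. In *COLT*, 2019.

J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. In *COLT*, 2009.

J.-Y. Audibert, S. Bubeck, and G. Lugosi. Regret in online combinatorial optimization. *Mathematics of Operations Research*, 2014. arXiv:1204.4710.

P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 2002.

Q. Berthet and V. Perchet. Fast rates for bandit optimization with upper-confidence Frank–Wolfe. In *NeurIPS*, 2017.

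D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics*, 1956.

T. T. Cai and M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 2011.

N. Haghtalab, M. I. Jordan, and E. Zhao. On-demand sampling: Learning optimally from multiple distributions. In *NeurIPS*, 2022.

Y. Hao and P. Li. Bessel smoothing and multi-distribution property estimation. In *COLT*, 2020.

Y. Hao and A. Orlitsky. Unified sample-optimal property estimation in near-linear time. In *NeurIPS*, 2019.

Y. Hao and A. Orlitsky. Data amplification: Instance-optimal property estimation. In *ICML*, 2020.

Y. Hao, A. Orlitsky, A. T. Suresh, and Y. Wu. Data amplification: A unified and competitive approach to property estimation. In *NeurIPS*, 2018.

J. Jiao, Y. Han, and T. Weissman. Minimax estimation of the $L_1$ distance. *IEEE Transactions on Information Theory*, 2018.

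Y. Nesterov. Smooth minimization of non-smooth functions. *Mathematical Programming*, 2005.

P. Rezaei, F. Farnia, and C. T. Li. Be more diverse than the most diverse: Optimal mixtures of generative models via Mixture-UCB bandit algorithms. arXiv:2412.17622, 2024.

L. A. Stefanski and R. J. Carroll. Deconvoluting kernel density estimators. *Statistics*, 1990.

G. Valiant and P. Valiant. The power of linear estimators. In *FOCS*, 2011.

Y. Wu and P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory*, 2016.

Q. Zhang and A. Cutkosky. Random scaling and momentum for non-smooth non-convex optimization. In *ICML*, 2024.

## Appendix A. Outline

Appendix B builds the priors for one symbol, and Appendix C uses them to prove Theorem 1. Appendix D establishes the properties of $H_j$ and $G_j$, and Appendix E uses them to prove Theorem 2. Appendix F derives the corollaries.

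## Appendix B. Hiding a Sign in One Symbol

For a random variable $U\ge0$, let $\mathrm{Poi}(U)$ denote the corresponding Poisson mixture. The first lemma is standard.

**Lemma 1** *Let $0<r\le z$, and let $U,U'\in[z-r,z+r]$ have the same first $L$ moments. If $r^2/z\le L/(4e)$, then $\mathrm{TV}(\mathrm{Poi}(U),\mathrm{Poi}(U'))\le2^{-L}$.*

**Proof** The Poisson mass functions satisfy
$$\sum_n\frac{\mathrm{Poi}_x(n)\,\mathrm{Poi}_y(n)}{\mathrm{Poi}_z(n)}=e^{(x-z)(y-z)/z}.$$
Applying Cauchy–Schwarz with weights $\mathrm{Poi}_z$ and expanding the exponential gives
$$4\,\mathrm{TV}^2\le\sum_{\ell>L}\frac{\big(\mathbb E(U-z)^\ell-\mathbb E(U'-z)^\ell\big)^2}{\ell!\,z^\ell}\le4\sum_{\ell>L}\Big(\frac{er^2}{z\ell}\Big)^\ell\le4\cdot4^{-L}.\qquad\blacksquare$$

**Lemma 2** *Let $c_0=10^{-6}$, $0<\delta\le1/100$ and $L\in\mathbb Z^+$. There are distributions $\mu_+,\mu_-$ on $[0,\infty)$ such that, for $\theta_\pm\sim\mu_\pm$:*

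1. *$\Pr(\theta_\pm=1\pm\delta)\ge3/4$.*
2. *Both have the same mean $\beta\in[0.9,1.1]$, and $\mathbb E(\theta_\pm-1)^2\le C\delta^2L^2$.*
3. *If $0<\lambda\le c_0/(\delta^2L)$, then $\mathrm{TV}(\mathrm{Poi}(\lambda\theta_+),\mathrm{Poi}(\lambda\theta_-))\le2^{-L}$.*

**Proof** Put $\gamma=20\delta L$. Consider an interval $I=[1-l,1+r]$ with $l,r\ge2\delta$ and $lr=\gamma^2$. Let $h$ be a polynomial of degree at most $L$ with $|h|\le1$ on $I$. For $|x-1|\le\delta$, Bernstein's inequality gives
$$|h'(x)|\le\frac{L}{\sqrt{(x-1+l)(1+r-x)}}\le\frac{2L}{\gamma}.$$
Hence $|h(1+\delta)-h(1-\delta)|\le1/5$.

By the Hahn–Banach and Riesz theorems, there is a signed measure $\zeta$ on $I$, of total variation norm at most $1/5$, such that $\int h\,d\zeta=h(1+\delta)-h(1-\delta)$ for every $h$ of degree at most $L$. Taking $h=1$ shows that its positive and negative parts $\zeta^+,\zeta^-$ have equal mass, at most $1/10$.

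Add a unit atom at $1+\delta$ to $\zeta^-$ and a unit atom at $1-\delta$ to $\zeta^+$, and normalize both. The resulting distributions $\nu_+,\nu_-$ have the same first $L$ moments, and $\nu_\pm(\{1\pm\delta\})\ge10/11$.

*Case $\gamma\le1/10$.* Take $l=r=\gamma$ and $\mu_\pm=\nu_\pm$. The first two claims are immediate. The third follows from Lemma 1 with center $\lambda$ and radius $\lambda\gamma$, because $\lambda\gamma^2\le400c_0L$.

*Case $\gamma>1/10$.* Take $l=1/10$ and $r=10\gamma^2$. Let $\mu_\pm(d\theta)=(0.9/\theta)\,\nu_\pm(d\theta)$ on $I$, and put the remaining mass at zero. The first $L$ moments still agree, and the mean is $0.9$. The designated atoms have mass at least $(0.9/1.01)(10/11)>3/4$.

Both supports lie in $[0,110\gamma^2]$, so $\mathbb E(\theta_\pm-1)^2\le1+110\gamma^2\le210\gamma^2$. Finally, Lemma 1 applies with center and radius $55\lambda\gamma^2\le22000c_0L\le L/(4e)$. ∎

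## Appendix C. Proof of Theorem 1

Throughout this appendix $p=u_k$, so the algorithm can generate target samples itself.

### C.1. From an Algorithm to a Test

Call priors $\Pi_0,\Pi_1,\dots,\Pi_d$ on instances *separated* if there is a number $t$ such that:

- under $\Pi_0$, with probability at least $0.99$, we have $M>t+\varepsilon$;
- under each $\Pi_i$ with $i\ge1$, with probability at least $0.99$, we have $M<t-\varepsilon$, and every $\alpha$ with $\alpha_i\le1/10$ has $\|p-q_\alpha\|_1>M+\varepsilon$.

**Lemma 3** *Suppose that an adaptive algorithm with $N$ samples $\varepsilon$-estimates $M$, or that $d\ge200$ and it $\varepsilon$-fits the $\ell_1$ distance. For any separated priors, there are an index $i$ and a test with the following properties. The test draws at most $N$ samples, of which at most $20N/d$ are from $q_i$. It accepts with probability at most $0.21$ under $\Pi_0$ and at least $0.89$ under $\Pi_i$.*

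**Proof** Let $n_i$ be the number of draws from $q_i$, and set $\hat\alpha=0$ in the estimation case. Under $\Pi_0$, some $i$ satisfies $\mathbb E[n_i/N+\hat\alpha_i]\le2/d$.

Run the algorithm, and stop and accept if it requests more than $20N/d$ samples from $q_i$. Otherwise, accept if $\hat M<t$ in the estimation case, or if $\hat\alpha_i>1/10$ in the fitting case.

Under $\Pi_0$, stopping has probability at most $0.1$. Acceptance through the output has probability at most $0.11$ for estimation, and at most $20/d\le0.1$ for fitting. Under $\Pi_i$, the test rejects only if the instance is exceptional or the uninterrupted algorithm fails. This has probability at most $0.11$. ∎

### C.2. The Term $d/\varepsilon^2$

Let $m=\lfloor k/2\rfloor$, and regard $u_m$ as a distribution on $[k]$. Then $\|u_k-u_m\|_1\ge1$. Take $q_l=(1-w_l)u_k+w_lu_m$, so that
$$\|p-q_\alpha\|_1=\|u_k-u_m\|_1\sum_l\alpha_lw_l .$$
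Under $\Pi_0$, let every $w_l$ be $1/2$. Under $\Pi_i$, change $w_i$ to $1/2-3\varepsilon$. These priors are separated.

By data processing, each draw from $q_i$ contributes KL divergence at most $\chi^2(\mathrm{Ber}(\frac12-3\varepsilon)\,\|\,\mathrm{Ber}(\frac12))=36\varepsilon^2$. Other draws contribute nothing. Lemma 3 and Pinsker's inequality give $2(0.68)^2\le36\varepsilon^2\cdot20N/d$, and hence
$$N\ge\frac{d}{800\varepsilon^2}.\tag{1}$$

This proves the theorem if $d>k$, or if $k$ is below any given absolute constant. From now on, assume that $d\le k$ and that $k$ is large.

### C.3. The Planted Instances

Set $\delta=30\varepsilon$ and $L=\lceil\log_2(2+k/d)\rceil$, and take $\mu_\pm$ and $\beta$ from Lemma 2. Independently for each $j\le m$, draw a uniform sign $\sigma_j$ and then $\theta_j\sim\mu_{\sigma_j}$.

Under $\Pi_0$, draw independent uniform sign vectors $\xi_1,\dots,\xi_d\in\{\pm1\}^m$. Under $\Pi_i$, do the same and then replace $\xi_i$ by $\sigma$. Define
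$$\tilde q_l(j):=\begin{cases}\theta_j+1-\delta\xi_{lj},&j\le m,\\[2pt] 2+\dfrac{m(1-\beta)}{k-m},&j>m,\end{cases}\qquad Z_l:=\sum_j\tilde q_l(j),\qquad q_l:=\frac{\tilde q_l}{Z_l}.$$
Then $\mathbb EZ_l=2k$, and always $Z_l\ge0.99m+1.9(k-m)\ge k$.

We claim that these priors are separated. Let $g_j=\mathrm{sign}(\theta_j-1)$ and $A=\mathbb E|\theta_1-1|$. With probability at least $3/4$, subtracting $\delta\sigma_j$ reduces $|\theta_j-1|$ by $\delta$. Otherwise it increases this quantity by at most $\delta$. Therefore
$$\mathbb E|\theta_j-1-\delta\sigma_j|\le A-\delta/2 .$$

Consider the event on which all of the following hold:

- each of $\sum_j\theta_j$, $\sum_j|\theta_j-1|$ and $\sum_j|\theta_j-1-\delta\sigma_j|$ is within $\delta m/100$ of its mean;
- $|\sum_j\xi_{lj}|\le m/100$ for every $l$;
- $\sum_jg_j\xi_{lj}\le m/100$ for every $l$ other than the planted index.

By the Chebyshev and Hoeffding inequalities, it fails with probability at most $CL^2/m+3de^{-m/20000}$. This is below $0.01$ once $k$ exceeds an absolute constant.

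On this event, $\|2kq_l-\tilde q_l\|_1=|Z_l-2k|\le0.02\,\delta m$ for every $l$. Hence, for all $\alpha$,
$$\Big|2k\|p-q_\alpha\|_1-m|1-\beta|-\Theta(\alpha)\Big|\le0.02\,\delta m,\qquad \Theta(\alpha):=\sum_{j\le m}\Big|\theta_j-1-\delta\sum_l\alpha_l\xi_{lj}\Big|.$$
Using $|z|\ge g_jz$ in the $j$-th term gives $\Theta(\alpha)\ge mA-0.02\,\delta m$ under $\Pi_0$, and $\Theta(\alpha)\ge mA-(0.02+\alpha_i)\delta m$ under $\Pi_i$. Under $\Pi_i$, putting all the weight on component $i$ gives $\Theta\le mA-0.49\,\delta m$.

Write $t_0=m(|1-\beta|+A)/(2k)$ and $\omega=\delta m/(2k)\ge5\varepsilon$. On the event above we have shown:

- under $\Pi_0$, $M\ge t_0-0.04\omega$;
- under $\Pi_i$, $M\le t_0-0.47\omega$, while $\alpha_i\le1/10$ implies $\|p-q_\alpha\|_1\ge t_0-0.14\omega$.

The priors are thus separated, with $t=t_0-0.255\omega$.

### C.4. Removing Adaptivity

Take the index $i$ and the test from Lemma 3, and set
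$$\lambda=\frac{10N}k,\qquad\lambda'=\frac{200N}{dk}.$$
We simulate the test from the counts
$$V_j\sim\mathrm{Poi}(\lambda\theta_j),\qquad V'_j\sim\mathrm{Poi}(\lambda'(1-\delta\xi_{ij})),\qquad j\le m,$$
which are independent given the instance.

Assigning uniform arrival times turns these counts into two marked Poisson processes. The first runs on $[0,\lambda]$ and produces mark $j$ at rate $\theta_j$. The second runs on $[0,\lambda']$ and produces mark $j$ at rate $1-\delta\xi_{ij}$.

The simulator draws the vectors $\xi_l$ with $l\ne i$ itself, since under both priors they are independent of everything else. It can therefore generate processes with rates $1-\delta\xi_{lj}$ for $l\neq i$, and with the known rates $\tilde q_l(j)$ for $j>m$.

To answer a request for $q_l$, run the first process together with the processes supplying the rest of $\tilde q_l$. Each resumes where it last stopped. Return the first mark to arrive. By the strong Markov property, this gives an independent sample from $q_l$ in expected time $1/Z_l\le1/k$.

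If the two observed processes were unlimited, the expected times used would be at most $N/k$ and $20N/(dk)$. So each is exhausted with probability at most $0.1$, and in that case we accept. The simulated test accepts with probability at most $0.41$ under $\Pi_0$ and at least $0.89$ under $\Pi_i$. The two laws of $(V_j,V_j')_{j\le m}$ therefore satisfy
$$\mathrm{TV}\ge0.48.\tag{2}$$

### C.5. The Divergence Factorizes

Suppose that $N\le c_0k/(10\delta^2L)$, so that Lemma 2 applies to $\lambda$. Let $\mathsf P_\pm=\mathrm{Poi}(\lambda\theta_\pm)$ and $\mathsf Q_\pm=\mathrm{Poi}(\lambda'(1\mp\delta))$. Write $\bar{\mathsf P}=(\mathsf P_++\mathsf P_-)/2$ and $\dot{\mathsf P}=(\mathsf P_+-\mathsf P_-)/2$, and define $\bar{\mathsf Q}$ and $\dot{\mathsf Q}$ likewise.

Under either prior, the pairs $(V_j,V'_j)$ are i.i.d. Their law is $\bar{\mathsf P}\otimes\bar{\mathsf Q}$ under $\Pi_0$, and $\bar{\mathsf P}\otimes\bar{\mathsf Q}+\dot{\mathsf P}\otimes\dot{\mathsf Q}$ under $\Pi_i$. The $\chi^2$ divergence for one pair is thus
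$$\Big(\sum_n\frac{\dot{\mathsf P}(n)^2}{\bar{\mathsf P}(n)}\Big)\Big(\sum_n\frac{\dot{\mathsf Q}(n)^2}{\bar{\mathsf Q}(n)}\Big).$$
Since $|\dot{\mathsf P}|\le\bar{\mathsf P}$, the first factor is at most $\mathrm{TV}(\mathsf P_+,\mathsf P_-)\le2^{-L}$. The second is at most
$$\sum_n\Big(\sqrt{\mathsf Q_+(n)}-\sqrt{\mathsf Q_-(n)}\Big)^2\le\lambda'\big(\sqrt{1+\delta}-\sqrt{1-\delta}\big)^2\le2\lambda'\delta^2 .$$
For all $m$ pairs together, it follows that
$$\log(1+\chi^2)\le2^{-L}\cdot2m\lambda'\delta^2\le2^{-L}\cdot\frac{200N\delta^2}{d}\le20c_0 .$$
This contradicts (2), since $\mathrm{TV}\le\frac12\sqrt{\chi^2}$. Hence $N>c_0k/(10\delta^2L)$. Together with (1), this proves Theorem 1. ∎

## Appendix D. Properties of the Two Smoothings

We drop the index $j$. Let $D_x$ and $D_y$ denote unit forward differences in the two count arguments.

**Lemma 4** *We have $F-1/\eta\le H\le F$ and $|D_xH|,|D_yH|\le1$. The function $H$ is Lipschitz, and is differentiable for $s>0$. At every point with $s>0$, and for all $x',y'\in[0,1]$,*
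$$\partial_sH+x'D_xH+y'D_yH\le F(1,x',y')+\eta(x'+y').$$

**Proof** The first bounds and the Lipschitz property follow from $K\subseteq[-4,0]\times[-1,1]^2$.

Let $s>0$. After maximizing over $\kappa_0$, the objective is $1/\eta$-strongly concave in $(\kappa_1,\kappa_2)$. The maximizer $\kappa$ is therefore unique and equals $\nabla H$, and $(\kappa_1,\kappa_2)$ is an $\eta$-Lipschitz function of $(x,y)$. Thus $D_xH\le\kappa_1+\eta$ and $D_yH\le\kappa_2+\eta$. It remains to note that $\kappa_0+\kappa_1x'+\kappa_2y'\le F(1,x',y')$. ∎

For independent $X\sim\mathrm{Poi}(x)$ and $Y\sim\mathrm{Poi}(y)$, define $\Phi(s,x,y):=\mathbb E\,G(s,X,Y)$.

**Lemma 5** *For every $a\ge1$, the following hold.*

1. *$|D_xG|,|D_yG|\le Ce^a$. Also, $G$ is Lipschitz in $s$ uniformly in the counts, and is differentiable in $s>0$.*
2. *$|\Phi(s,x,y)-F(s,x,y)|\le C\big(\sqrt{(x+y)/a}+1/a\big)$.*
3. *For $s>0$ and $x,y,y'\ge0$, with derivatives taken at $(s,x,y)$,*
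$$s\,\partial_s\Phi+x\,\partial_x\Phi+y'\,\partial_y\Phi\le F(s,x,y')+C\sqrt{(x+y+y')/a}.$$

**Proof** For fixed $s>0$, the convex function $F(s,\cdot,\cdot)$ is differentiable almost everywhere. By homogeneity, $F$ is differentiable in all three variables at the same points. Its partial derivatives satisfy $F_s\in[-4,0]$ and $|F_x|,|F_y|\le1$. Together with the rapid decay of the kernels, this justifies differentiating under the integrals below.

*Claim 1.* The function $\hat v$ is smooth and supported in $[-\sqrt a,\sqrt a]$. The derivatives of order at most four of $\hat v(\omega)$ and $\omega\hat v(\omega)$ have $L^1$ norm at most $Ca^3e^{a/4}$. Fourier inversion gives $(1+z^4)(|v(z)|+|v'(z)|)\le Ca^3e^{a/4}$, so
$$\Lambda:=\int(1+z^2)\big(|v(z)|+|v'(z)|\big)dz\le Ce^{a/2}.$$
Since $v$ is even, $\Psi$ is even in $r$ and in $r'$. Moreover,
$$\partial_r\Psi=\iint2z\,F_x(s,z^2,z'^2)\,v(z-r)\,v(z'-r')\,dz\,dz'.$$
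A second derivative in $r$ replaces $v(z-r)$ by $-v'(z-r)$. Both $|\partial_r\Psi|$ and $|\partial_r^2\Psi|$ are therefore at most $2(1+r)\Lambda^2$ for $r\ge0$.

Because $\partial_r\Psi$ vanishes at $r=0$, we get $|\partial_r\Psi|\le4\Lambda^2r$ for all $r\geq0$. So $\Psi$ is $2\Lambda^2$-Lipschitz as a function of $r^2$. We can couple $R_{X+1}^2$ to equal $R_X^2$ plus an exponential variable of mean one. This gives $|D_xG|\le2\Lambda^2\le Ce^a$, and the same argument applies to $D_y$. Finally, $\partial_sG$ exists for $s>0$ and is at most $4\Lambda^2$ in absolute value.

*Claim 2.* Let $X\sim\mathrm{Poi}(x)$ and $Z\sim\mathcal N(0,\frac12)$. The variables $R_X^2$ and $(\sqrt x+Z)^2$ have the same law, since both have Laplace transform $(1+t)^{-1/2}e^{-xt/(1+t)}$. By the definition of $v$, its convolution with the density of $Z$ is $w_a$. As $\Psi$ is even in $r$ and $r'$, we obtain
$$\Phi(s,x,y)=\mathbb E\,F(s,U,V),\qquad U=(\sqrt x+W)^2,\quad V=(\sqrt y+W')^2,\tag{3}$$
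where $W,W'$ are independent with density $w_a$.

Write $\mathcal E:=\sqrt{(x+y)/a}+1/a$. We have $\mathbb E|W|^\ell\le Ca^{-\ell/2}$ for $\ell\le4$. Hence $\mathbb E|U-x|+\mathbb E|V-y|\le C\mathcal E$, which proves the claim.

*Claim 3.* Differentiating the Poisson series gives
$$\partial_s\Phi=\mathbb E\,\partial_sG,\qquad\partial_x\Phi=\mathbb E\,D_xG,\qquad\partial_y\Phi=\mathbb E\,D_yG.\tag{4}$$
These are continuous in $(x,y)$, so we may assume $x,y>0$.

Euler's identity states that $F=sF_s+UF_x+VF_y$ at $(s,U,V)$ almost surely. Also $x\,\partial_xU=U-\sqrt xW-W^2$, and similarly for $V$. Differentiating (3) and using Claim 2, we find
$$s\,\partial_s\Phi+x\,\partial_x\Phi+y\,\partial_y\Phi\le\Phi+C\mathcal E\le F(s,x,y)+C\mathcal E.\tag{5}$$

We next replace the coefficient $y$ by $y'$. For $z>0$, let
$$\rho(z):=\partial_y\Pr(V>z)=\frac{w_a(\sqrt z-\sqrt y)-w_a(\sqrt z+\sqrt y)}{2\sqrt y}.$$
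This is nonnegative because $w_a$ is even and unimodal. For any Lipschitz function or polynomial $h$, we have $\partial_y\mathbb Eh(V)=\int h'\rho$. Since $\mathbb EV=y+\mathbb EW^2$, the choice $h(z)=z$ shows that $\rho$ is a probability density.

Let $\tilde V\sim\rho$ be independent of $U$. Then
$$\partial_y\Phi=\mathbb E\,F_y(s,U,\tilde V).\tag{6}$$
Taking $h(z)=(z-y_0)^3/3$ and then setting $y_0=y$ gives $\mathbb E(\tilde V-y)^2=4y\,\mathbb EW^2+5\,\mathbb EW^4$. Thus $\mathbb E|\tilde V-y|\le C\mathcal E$, and
$$\begin{aligned}(y'-y)\,\partial_y\Phi&\overset{(a)}\le\mathbb E\big[(y'-\tilde V)F_y(s,U,\tilde V)\big]+C\mathcal E\\&\overset{(b)}\le\mathbb E\big[F(s,U,y')-F(s,U,\tilde V)\big]+C\mathcal E\\&\overset{(c)}\le F(s,x,y')-F(s,x,y)+C\mathcal E.\end{aligned}$$
Here $(a)$ uses (6), $(b)$ uses convexity, and $(c)$ uses the Lipschitz property. Adding (5) proves the claim when $x+y+y'\ge1/a$.

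Suppose instead that $x+y+y'<1/a$. We have $\partial_s\Phi\le0$ by (3). By (6) and its analogue in $x$, both $\partial_x\Phi$ and $\partial_y\Phi$ are at most one. The left side of the claim is then at most
$$x+y'\le F(s,x,y')+2(x+y')\le F(s,x,y')+2\sqrt{(x+y+y')/a}.\qquad\blacksquare$$

## Appendix E. Proof of Theorem 2

We use the following published result, rescaled to losses in $[-B,B]$.

**Lemma 6** (Audibert et al., 2014, Theorem 4 of the arXiv version, with $m=1$) *There is a $d$-armed bandit algorithm whose sampling distribution $\pi_t$ is a function of the arms played and the losses observed before round $t$, with the following guarantee. Suppose that each loss vector $\ell_t\in[-B,B]^d$ is chosen as a function of the past, before $i_t\sim\pi_t$ is drawn. Then for every fixed arm $i$,*
$$\mathbb E\sum_{t\le T}\big(\ell_t(i_t)-\ell_t(i)\big)\le4B\sqrt{2dT}.$$

The bound extends to randomized adversaries by conditioning on their random seed.

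### E.1. Setup

Let $s_t$ and $S_t$ be the clock and the exposed set after round $t$, and put
$$x_{tj}:=s_tp(j),\qquad y_{tj}:=\sum_{r\le t}\tau_rq_{\pi_r}(j).$$
Each of these sums to $s_t$ over $j$. Let $\mathcal P_t^-$ and $\mathcal P_t$ be the values of $\sum_jP_j(s,X_j,Y_j)$ after steps 2 and 4 of round $t$, and let $\mathcal P_0$ be its initial value. Fix an optimal mixture $q^*$.

Set $n:=bT=\mathbb Es_T$. By Lemmas 4 and 5, the losses lie in $[-B,B]$, where $B=Ce^a$ with few components and $B=1$ with many. In both cases,
$$|S_T|\le\eta^2n,\qquad B^2d\le C\eta^2T.\tag{7}$$
With few components, the second inequality holds because $\eta^2T/d\ge e^{4a}/a\ge e^{2a}$. In that case we also have
$$k/a\le T=\eta^2n.\tag{8}$$
With many components there are no unexposed symbols, and all terms concerning them below are absent.

Finally, $s_t/b$ has a Gamma distribution with shape $t$. Therefore
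$$\mathbb E\,s_t^{-1/2}=\frac{\Gamma(t-1/2)}{\sqrt b\,\Gamma(t)}\le\frac2{\sqrt{bt}}.\tag{9}$$

### E.2. Unexposed Counts Remain Poisson

Let $\mathcal F_t$ be generated by $(\tau_r,i_r,J_r)_{r\le t}$ and by all count increments, up to round $t$, of the symbols in $S_t$. Let $\mathcal F_t^-$ be generated by $\mathcal F_{t-1}$, by $\tau_t$, and by the round-$t$ increments of the symbols in $S_{t-1}$.

**Lemma 7** *Given $\mathcal F_t^-$, the increments of $X_j$ and $Y_j$ in rounds $r\le t$, for $j\notin S_{t-1}$, are independent Poisson variables with means $\tau_rp(j)$ and $\tau_rq_{\pi_r}(j)$. This remains true if we also condition on $(i_t,J_t)$. Given $\mathcal F_t$, the same holds for the symbols $j\notin S_t$.*

**Proof** We use induction on $t$. Every loss reported before round $t$ is determined by the clock values, the exposure history and the counts of symbols in $S_{t-1}$. Hence $\pi_t$ is $\mathcal F_{t-1}$-measurable.

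The variable $\tau_t$ is independent of the past. Given the past and $\tau_t$, the new increments are independent Poisson variables whose means depend only on $\tau_t$ and $\pi_t$. Together with the induction hypothesis, this proves the first statement.

Given everything generated so far, the law of $(i_t,J_t)$ depends only on $\pi_t$. This proves the second statement. Passing to $\mathcal F_t$ then reveals only the increments of symbol $J_t$. By conditional independence, the laws of the other unexposed symbols are unchanged. ∎

### E.3. The Potential Grows Slowly

We show that
$$\mathbb E\,\mathcal P_T\le n(M_f+C\eta).\tag{10}$$
Initially $\mathcal P_0\le C\eta n$. This follows from Lemma 5 and (8) with few components, and from $H_j\le F_j$ with many.

**Adding a batch** For $q\in\Delta_k$, define
$$\mathcal L_t(q):=\sum_j\big(\partial_sP_j+p(j)D_xP_j+q(j)D_yP_j\big),$$
evaluated just after step 2 of round $t$.

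Condition on everything before round $t$, and let $\psi(\tau)$ be the expectation of $\mathcal P_t^-$ given $\tau_t=\tau$. Then $\psi$ is Lipschitz and $\psi(0)=\mathcal P_{t-1}$. Differentiating the Poisson probabilities shows that $\psi'(\tau)$ is the expectation of $\mathcal L_t(q_{\pi_t})$ given $\tau_t=\tau$. Since $\tau_t$ is exponential,
$$\mathbb E\,\psi(\tau_t)-\psi(0)=\int_0^\infty\psi'(\tau)e^{-\tau/b}d\tau=b\,\mathbb E\,\psi'(\tau_t).$$
Consequently,
$$\mathbb E[\mathcal P_t^--\mathcal P_{t-1}]=b\,\mathbb E\,\mathcal L_t(q_{\pi_t}).\tag{11}$$

**Comparing with the best mixture** For the analysis, generate an independent $J_{t,i}\sim q_i$ for every $i$ after step 2. Let $\ell_t(i)$ be the value of $D_yP_j$ at $j=J_{t,i}$, and take $J_t=J_{t,i_t}$. The vector $\ell_t$ is fixed before $i_t$ is drawn, and the bandit observes exactly $\ell_t(i_t)$.

The terms of $\mathcal L_t(q)$ that do not involve $q$ are common to all arms. Averaging Lemma 6 over the weights of $q^*$ and using (7) gives
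$$\sum_t\mathbb E\,\mathcal L_t(q_{\pi_t})\le\sum_t\mathbb E\,\mathcal L_t(q^*)+C\eta T.\tag{12}$$

By Lemma 4, an exposed symbol contributes at most $f_j(p(j),q^*(j))+\eta(p(j)+q^*(j))$ to $\mathcal L_t(q^*)$.

For an unexposed symbol, condition on $\mathcal F_t^-$ and use Lemma 7 with (4). Claim 3 of Lemma 5, with $y'=s_tq^*(j)$, bounds its expected contribution by
$$f_j(p(j),q^*(j))+\frac C{s_t}\sqrt{\frac{x_{tj}+y_{tj}+s_tq^*(j)}a}.$$
Summing over $j$, and using Cauchy–Schwarz and (9), we obtain
$$\mathbb E\,\mathcal L_t(q^*)\le M_f+2\eta+C\sqrt{\frac k{abt}}.$$
Combining this with (11), (12) and (8) yields
$$\sum_t\mathbb E[\mathcal P_t^--\mathcal P_{t-1}]\le nM_f+C\eta n+C\sqrt{kn/a}\le n(M_f+C\eta).$$

**Exposing a symbol** If $j=J_t\notin S_{t-1}$, step 4 changes the potential by $H_j-G_j$. Given $\mathcal F_t^-$, $i_t$ and $J_t$, the counts of this symbol are still Poisson. Lemma 4 bounds the conditional mean of $H_j$ by $F_j(s_t,x_{tj},y_{tj})+\sqrt{x_{tj}}+\sqrt{y_{tj}}$. By Claim 2 of Lemma 5, the conditional mean of the change is thus at most $C(1+\sqrt{x_{tj}+y_{tj}})$.

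At most $T$ symbols become exposed, each only once, and the means $x_{tj},y_{tj}$ increase with $t$. By Cauchy–Schwarz and (8),
$$\sum_t\mathbb E[\mathcal P_t-\mathcal P_t^-]\le C\,\mathbb E\big[T+\sqrt{2Ts_T}\big]\le C\eta n .$$
Adding the initial value, the batch increments and the exposure increments proves (10).

### E.4. The Potential Tracks a Feasible Value

Define
$$\mathcal V:=\sum_jF_j(s_T,x_{Tj},y_{Tj})=s_Tf(p,q_{\hat\alpha})\ge s_TM_f .$$
We claim that
$$\mathbb E|\mathcal P_T-\mathcal V|\le C\eta n.\tag{13}$$

By Lemma 4 and Cauchy–Schwarz, the exposed symbols contribute an error of at most
$$\frac{|S_T|}\eta+\sqrt{2|S_T|}\,\Big(\sum_{j\in[k]}\big[(X_j-x_{Tj})^2+(Y_j-y_{Tj})^2\big]\Big)^{1/2}.$$
The centered counts are martingales, so the inner sum has expectation $2\,\mathbb Es_T=2n$. By (7), the expected error from exposed symbols is at most $3\eta n$.

Given $\mathcal F_T$, the unexposed terms are independent by Lemma 7. By Claim 2 of Lemma 5, their total conditional bias is at most $C(\sqrt{ks_T/a}+k/a)$. Each $G_j$ is $B$-Lipschitz in both counts. The Efron–Stein inequality therefore bounds their total conditional variance by $B^2\sum_j(x_{Tj}+y_{Tj})=2B^2s_T$.

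The expected error from unexposed symbols is thus at most $C(\sqrt{kn/a}+k/a+B\sqrt n)$. By (7) and (8), this is at most $C\eta n$, which proves (13).

### E.5. Conclusion

By (10) and (13), the nonnegative variable $\mathcal V-s_TM_f$ has mean at most $C\eta n$. By (9) and Markov's inequality, $s_T\ge cn$ with probability at least $0.99$. Two more applications of Markov's inequality show that, with probability at least $0.95$,
$$0\le f(p,q_{\hat\alpha})-M_f\le C\eta\qquad\text{and}\qquad|\hat M-f(p,q_{\hat\alpha})|\le C\eta .$$
Both required guarantees follow when $\eta$ is a small enough constant multiple of $\varepsilon$.

The expected number of samples is $2n+T\le3n$. Aborting before $60n$ samples are exceeded adds at most $0.05$ to the failure probability. In both parameter regimes,
$$n\le\frac C{\varepsilon^2}\Big(\frac k{\log(2+\varepsilon^2k/d)}+d\Big).$$
This proves Theorem 2. ∎

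## Appendix F. Proofs of the Corollaries

**Corollary 1** If $d\le\varepsilon^3k$, then $\varepsilon^2k/d\ge(k/d)^{1/3}$, so the logarithms in the two theorems are comparable. If $d\ge k$, both lie between $\log2$ and $\log3$. In general,
$$\log(2+k/d)\le\log(2+\varepsilon^2k/d)+2\log(1/\varepsilon),$$
so their ratio is $\mathcal O(\log(1/\varepsilon))$. ∎

**Corollary 2** Fix a component $i$. Let $p=u_{k-1}$, let $q_i$ be any distribution on $[k-1]$, and let every other component be the point mass at $k$. Then
$$\|p-q_\alpha\|_1=\|p-\alpha_iq_i\|_1+1-\alpha_i\ge\|p-q_i\|_1,$$
so $M=\|p-q_i\|_1$. Only the samples from $q_i$ are informative. Theorem 1, with one component and $k-1$ symbols, shows that $\Omega(k/(\varepsilon^2\log k))$ of them are needed.

If $d\le\varepsilon^2k^{0.99}$, the algorithm of Theorem 2 makes $N=\mathcal O(k/(\varepsilon^2\log k))$ draws in total. It can be run on $N$ samples drawn in advance from each distribution. ∎
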